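# Sharp Visibility Bounds for Locally Interdependent Multi-Agent MDPs, With and Without Communication Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

DeWeese and Qu proved that in a Locally Interdependent Multi-Agent MDP the loss from decentralization decays exponentially in the visibility radius $\mathcal V$. Their policies relay information along arbitrarily long chains of agents, and they asked what happens when each agent acts only on what it sees. We sharpen their theorem and answer this question. With relaying, we give a stationary policy whose loss bound depends only on interaction rewards and initial distances, and is exactly optimal for two agents at every distance. Without relaying, we determine the worst-case loss up to absolute constants for every number of agents $n$, all radii, and every discount factor $\gamma\ge 1/2$. It decays like $\gamma^{\mathcal V/(2n-2)}$ for fixed $n$, but only like $(\log n)/\mathcal V$ for large $n$. In a normed space of fixed dimension, the worst case over $n$ has order $1/\mathcal V$. All the upper bounds come from giving each pair of agents its own planning horizon.

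## 1 Introduction

Robots and vehicles in a shared space affect one another only at short range, and each observes only part of the system. DeWeese and Qu [1] model this with a dependence radius $\mathcal R$ and a visibility radius $\mathcal V>\mathcal R$. Their strongest guarantee is a decentralized policy $\phi$ with

$$V^*(s)-V^\phi(s)\le \frac{2\tilde r}{1-\gamma}\gamma^{c+1},\qquad c=\Big\lfloor\frac{\mathcal V-\mathcal R}{2}\Big\rfloor,\quad \tilde r=\sup|r|. \tag{1}$$

This bound charges for all rewards, including those that need no coordination, and it ignores where the agents start. It also requires every connected component of the visibility graph to pool its observations at every step. In a crowded environment, one component may contain all the agents. This leaves the following question.

*How much does limited visibility cost, and how much of the guarantee survives without relaying?*

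### 1.1 Contributions

*1) What is the best guarantee with communication groups?*

We replace (1) by a sum over pairs in which single-agent rewards do not appear (Theorem 3.1). Only pairs near the edge of visibility are charged about $\gamma^{c+1}$. Pairs that start within interaction range are charged at most $\gamma^{2c+2}$. The charge is optimal at every distance, including its constant (Theorem 3.4).

*2) What is the best guarantee when agents use only their own views?*

This problem is posed in the conclusion of [1]. We give matching upper and lower bounds (Corollary 3.7). The decay is polynomial until $\mathcal V$ reaches about $n(\mathcal R+\frac1{1-\gamma})$, and exponential afterwards. The matching policy uses a random seed shared before deployment, a clock, and a remembered list of teammates. We also give stationary policies of optimal order for bounded $n$, for large $n$, and for the worst case over $n$ in fixed dimension.

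### 1.2 Related Work

Three lines of work are closest to ours.

1) *Locally interdependent MDPs.* The Extended Cutoff policies [2] add memory and allow dependent transitions, and [3] applies the model to path finding. Both use communication groups, and their bounds have order $\gamma^c/(1-\gamma)^2$, so neither improves on (1). An example in [3] illustrates the difficulty of planning without communication but gives no rate. Wang, Cao and Tang [4] bound the loss of a fixed team partition by a sum over separated pairs, discounted by their earliest contact times. Their teams are chosen by a dispatcher who sees the whole initial state, and teammates stay connected at any distance. Our Lemma 4.2 extends that form of bound to teams that change over time.

2) *Rolling horizons.* The monotonicity argument in Lemma 4.2 is classical for a single fixed horizon [5], and [1] uses a related telescoping argument. We apply it to horizons that vary with the pair and the state.

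3) *Local algorithms.* We use exponential shifts [6], in the truncated form analyzed in [7], and the random partition of [8] with the harmonic-sum analysis of [9]. Random partitions are a standard tool for static local optimization [10, 11]. In that setting, subdivided graphs of high girth give $\Omega(\varepsilon^{-1}\log n)$ locality lower bounds [11], and we borrow this idea. Here the agents also move, their motion depends on the partition, and teammates can lose sight of each other.

## 2 Preliminaries

### 2.1 Locally Interdependent Multi-Agent MDP

There are $n\ge2$ agents. The state $s_j$ of agent $j$ consists of a position $x_j$ in a metric space $(\mathcal X,d)$ and an internal state. Agents transition independently according to $P_j(\cdot\mid s_j,a_j)$ and move at most distance $1$ per step. For an unordered pair $e=\{j,k\}$ of distinct agents, write $d_e(s)=d(x_j,x_k)$. The reward is

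$$r(s,a)=\sum_j \bar r_j(s_j,a_j)+\sum_{e=\{j,k\}} r_e(s_j,a_j,s_k,a_k),$$

where $r_e=0$ if $d_e(s)>\mathcal R$. In the notation of [1], $r_e=\bar r_{j,k}+\bar r_{k,j}$. We take action sets to be finite, rewards bounded, and all spaces and maps Borel. The discount factor is $\gamma\in(0,1)$. Set

$$w_e=\sup r_e-\inf r_e,\qquad W=\sum_e w_e .$$

### 2.2 Group Decentralized Policies and View Policies

Join two agents when their distance is at most $\mathcal V$. The components of this graph are the *communication groups*. A policy is *group decentralized* if each agent acts on the states in its group.

The *view* of an agent consists of the identities and states of the agents within distance $\mathcal V$ of it. In a *view policy*, each agent acts on its own present and past views. The policy is *stationary* if it uses only the present view.

Agents know the model. Where stated, they also share a random *seed*, drawn once and independently of the initial state and the transitions. Values are averaged over the seed.

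### 2.3 Objectives

The *loss* of $\pi$ at $s$ is $V^*(s)-V^\pi(s)$, where $V^\pi$ is the expected discounted reward and $V^*$ is the centralized optimum. For fixed $n,\mathcal V,\mathcal R,\gamma$, define

$$\mathfrak G_{\rm view}=\sup_{\mathcal M}\ \inf_{\pi}\ \sup_s\ \frac{1-\gamma}{W}\big(V^*(s)-V^\pi(s)\big).$$

Here $\mathcal M$ ranges over instances with $W>0$, and $\pi$ over view policies with a seed. Define $\mathfrak G_{\rm group}$ in the same way for group decentralized policies.

### 2.4 Properties

The *contact time* at distance $y$ is $\tau(y)=\max\{0,\lceil (y-\mathcal R)/2\rceil\}$. For integers $t\ge0$,

$$\tau(y)\le t\iff y\le \mathcal R+2t. \tag{2}$$

Distances change by at most $2$ per step. Hence a pair starting at distance $y$ has $r_e=0$ at all times $t<\tau(y)$, as observed in [1, 4]. Changing $y$ by at most $2$ changes $\tau(y)$ by at most $1$.

We write $y_+=\max\{y,0\}$ and

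$$H=\frac1{1-\gamma},\qquad L=\mathcal R+2\gamma H,\qquad c(v)=\Big\lfloor\frac{v-\mathcal R}2\Big\rfloor,\qquad c_n=c\Big(\frac{\mathcal V}{n-1}\Big).$$

For $\gamma\ge1/2$ we have

$$L\ge \mathcal R+H,\qquad 1/4\le\gamma^H\le \exp(-1). \tag{3}$$

## 3 Main Results

The proofs are given in Section 4 and the appendices.

### 3.1 Three Upper Bound Constructions

The three policies share one template. Let $\hat r_e=r_e-\inf r_e\in[0,w_e]$. For a vector $h=(h_e)$ of nonnegative integers, consider the centralized objective

$$\mathbb E\sum_{t\ge0}\gamma^t\Big(\sum_j\bar r_j+\sum_{e:\,t<h_e}\hat r_e\Big)(s(t),a(t)). \tag{4}$$

It counts single-agent rewards forever and the reward of pair $e$ for $h_e$ steps. Let $U_h(s)$ be its optimal value from $s$, and let $Q_h(s,a)$ be the optimal value when the first action is $a$.

A *schedule* specifies a vector $h(t)$ from the seed and the states up to time $t$. Its policy plays the lexicographically first maximizer of $Q_{h(t)}(s(t),\cdot)$, for fixed orders on the agents and their actions.

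#### 3.1.1 Pair Horizon Policy

For $v\ge\mathcal R$, define

$$\eta_v(y)=\begin{cases}c(v)+2+\lfloor (v-y)/2\rfloor,& y\le v,\\ \tau(y),& y>v.\end{cases}$$

The policy $\psi_v$ uses the schedule $h_e(t)=\eta_v(d_e(s(t)))$. It is deterministic and stationary, and needs no seed.

**Theorem 3.1.** *For every state $s$,*

$$V^*(s)-V^{\psi_v}(s)\le\frac1{1-\gamma}\sum_e w_e\,\gamma^{\eta_v(d_e(s))}\le\frac{W}{1-\gamma}\gamma^{c(v)+1}.$$

*The policy is group decentralized if $v=\mathcal V$. It is a view policy if $v=\mathcal V/(n-1)\ge\mathcal R$.*

For $v=\mathcal V$, the exponent of pair $e$ is about $c+|d_e(s)-\mathcal V|/2$. It is at least $2c+2$ when $d_e(s)\le\mathcal R$. The quantity $W$ is at most twice the reward scale $\sum_{j,k}\sup|\bar r_{j,k}|$ used in [2], and can be arbitrarily smaller. Section 5.1 treats the scale $\tilde r$ in (1).

#### 3.1.2 Margin Policy

The next policy is a stationary view policy suited to large $n$. Let $D=\mathcal V/4$, and choose *anchors* $p_i$ in one of two ways.

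- **(i)** The anchors are the current positions of the agents, and $N=n$.
- **(ii)** The anchors are a fixed countable subset of $\mathcal X$. Every point has at least one anchor within $D$, and at most $N$ anchors within $2D$.

The seed gives each anchor an independent shift $\delta_i\in[0,D]$ with density proportional to $\exp(-\lambda y)$, where $\lambda=\ln(N+1)/D$. The *score* of anchor $i$ for agent $j$ is $\sigma_{ij}=\delta_i-d(p_i,x_j)$. The *margin* of $j$ is the lead of its best anchor, capped at $D$:

$$\mu_j=\min\Big\{D,\ \max_i\inf_{i'\ne i}(\sigma_{ij}-\sigma_{i'j})\Big\}.$$

The schedule is $h_{\{j,k\}}=\tau(\max\{\mu_j,\mu_k\}/2)$, evaluated at the current state.

**Theorem 3.2.** *The Margin Policy $\pi$ is a stationary view policy, and for every $s$,*

$$V^*(s)-V^\pi(s)\le\frac{W}{1-\gamma}\min\Big\{1,\frac{16L\ln(N+1)}{\mathcal V}\Big\}.$$

*One can always take $N=n$. If $\mathcal X$ is a subset of an $m$-dimensional normed space, one can take $N=5^m$.*

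#### 3.1.3 Countdown Policy

Assume $\gamma\ge1/2$, and set

$$(v_0,\Delta,T_0)=\begin{cases}\big(\frac{\mathcal V}{n-1}-H,\ (n-1)H,\ c_n+1\big),&\mathcal V\ge(n-1)L,\\ (0,\ \mathcal V,\ 0),&\mathcal V<(n-1)L.\end{cases}$$

At time $0$, give each pair the length $(d_e(s(0))-v_0)_+$. Let $\varrho$ be the resulting shortest-path pseudometric on the agents. Form *teams* by applying the random partition of Lemma 4.3 to $\varrho$ with $D=\Delta/40$.

Let $T=T_0+\lfloor\Delta/4\rfloor+1$. The schedule is $h_e(t)=(T-t)_+$ for teammates and $h_e(t)=0$ for all other pairs. Define

$$\Phi=\begin{cases}\dfrac{\gamma^{c_n+1}}{n},&\mathcal V\ge(n-1)L,\\[2ex] \min\Big\{1,\dfrac L{\mathcal V}\ln\Big(1+\dfrac{nL}{\mathcal V}\Big)\Big\},&\mathcal V<(n-1)L.\end{cases}$$

**Theorem 3.3.** *The Countdown Policy $\pi$ is a view policy. For an absolute constant $C$ and every $s$,*

$$V^*(s)-V^\pi(s)\le C\,\frac{W}{1-\gamma}\,\Phi .$$

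### 3.2 Lower Bounds

Both theorems below hold against policies with a seed and unlimited memory.

**Theorem 3.4.** *For every $y\ge0$ and integer $q\ge2$, there is a two-agent instance on the real line with $W=1$ and $\tilde r=1/2$ such that every group decentralized policy loses at least*

$$\Big(1-\frac1q\Big)\frac{\gamma^{\eta_{\mathcal V}(y)}}{1-\gamma}$$

*from some state in which the agents are at distance $y$.*

Taking $y$ just above $\mathcal V$ and $q\to\infty$ raises the lower bound of [1] from $\frac12\gamma^{c+2}\tilde r/(1-\gamma)$ to $2\gamma^{c+1}\tilde r/(1-\gamma)$. Thus (1) cannot be improved in terms of $\tilde r$, $c$ and $\gamma$ alone.

**Theorem 3.5.** *For $\gamma\ge1/2$, we have $\mathfrak G_{\rm view}\ge10^{-4}\Phi$. If $\mathcal V<(n-1)L$, instances on the real line already give the lower bound $\frac1{144}\min\{1,L/\mathcal V\}$.*

Theorem 3.1 does not hold for the Amalgam and Cutoff Policies of [1]. The extra factor $1/(1-\gamma)$ in their guarantees is necessary.

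**Proposition 3.6.** *Let $\mathcal R=0$ and $\mathcal V=2c+1$, with $\gamma^2\ge2/3$ and $\gamma^c\le1-\gamma$. There is a two-agent instance with $W=\tilde r=1$ and a state from which both policies lose at least $\gamma^c/(6(1-\gamma)^2)$.*

### 3.3 Performance of Group Decentralized and View Policies

**Corollary 3.7.** *For all $n\ge2$ and $\mathcal V>\mathcal R\ge0$,*

$$\mathfrak G_{\rm group}=\gamma^{c+1},\qquad\text{and, if }\gamma\ge\tfrac12,\qquad 10^{-4}\,\Phi\le\mathfrak G_{\rm view}\le C\,\Phi .$$

The first statement follows from Theorems 3.1 and 3.4, with $n-2$ idle agents placed far away. The second follows from Theorems 3.3 and 3.5.

For fixed $\mathcal R$ and $\gamma\ge1/2$, view policies therefore behave as follows.

| Setting | Worst-case normalized loss | Stationary policy of this order |
|---|---|---|
| Fixed $n$ | $\Theta(\gamma^{\mathcal V/(2n-2)})$ | Pair Horizon |
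| $n\ge(\mathcal V/L)^2$, any metric space | $\Theta(\min\{1,L\ln n/\mathcal V\})$ | Margin (i) |
| Unbounded $n$, normed space of fixed dimension | $\Theta(\min\{1,L/\mathcal V\})$ | Margin (ii) |

In particular, exponential decay at a rate independent of $n$ is impossible for view policies, even on a line.

## 4 Proof Summary

Step 1 identifies what an agent must know to compute its action. Step 2 bounds the loss using only the initial horizons. Step 3 builds the partition needed for the sharp rate.

### 4.1 Step 1: Decomposition Lemma

Given $h$ and $s$, call a pair $e$ *live* if $\tau(d_e(s))<h_e$. The *live components* are the components of the graph of live pairs.

**Lemma 4.1.** *In the first maximizer of $Q_h(s,\cdot)$, the action of agent $j$ depends only on its live component, the states in that component, and the live pairs in it together with their horizons.*

*Proof.* If $e$ is not live, then $r_e=0$ at all times $t<h_e$ under every policy, so its contribution to (4) is a constant. Every other term involves a single live component.

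The components have independent transitions and separate actions. The sum of their optimal values therefore satisfies the Bellman equations of the joint problem. Hence

$$Q_h(s,a)=\text{const}+\sum_K Q^K(s_K,a_K),$$

where $Q^K$ is computed from the agents and live pairs of component $K$. The set of maximizers is a product over components. Its lexicographically first element consists of the first element of each factor. ∎

### 4.2 Step 2: Horizon Lemma

Call a schedule *admissible* if $h_e(t+1)\ge h_e(t)-1$ almost surely for all $e$ and $t$. In other words, a future reward that has entered the plan is never dropped from it.

**Lemma 4.2.** *For each value of the seed, the policy $\pi$ of an admissible schedule satisfies*

$$V^*(s)-V^\pi(s)\le\frac1{1-\gamma}\sum_e w_e\,\gamma^{\max\{h_e(0),\,\tau(d_e(s))\}}.$$

*Proof.* The reward $\hat r=\sum_j\bar r_j+\sum_e\hat r_e$ differs from $r$ by a constant. We may therefore measure the loss with its value functions $\hat V$.

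Since $\hat r_e\ge0$, the value $U_h$ is nondecreasing in $h$. Put $X_t=U_{h(t)}(s(t))$, and let $\mathbb E_t$ condition on the history up to time $t$. The Bellman equation for (4) and admissibility give

$$\begin{aligned}X_t&=\Big(\sum_j\bar r_j+\sum_{e:\,h_e(t)>0}\hat r_e\Big)(s(t),a(t))+\gamma\,\mathbb E_t\,U_{(h(t)-1)_+}(s(t+1))\\&\le\hat r(s(t),a(t))+\gamma\,\mathbb E_tX_{t+1}.\end{aligned}$$

The $X_t$ are uniformly bounded. Multiplying by $\gamma^t$, taking expectations and summing yields $U_{h(0)}(s)\le\hat V^\pi(s)$.

Under any policy, the rewards omitted from (4) have discounted sum at most $H\sum_ew_e\gamma^{h_e}$. Therefore

$$\hat V^*(s)\le U_{h(0)}(s)+H\sum_ew_e\gamma^{h_e(0)}\le \hat V^\pi(s)+H\sum_ew_e\gamma^{h_e(0)}. \tag{5}$$

Finally, the schedule $\max\{h_e(t),\tau(d_e(s(t)))\}$ is also admissible. It has the same live pairs, with the same horizons on them, so by Lemma 4.1 it defines the same policy. Apply (5) to this schedule. ∎

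The bound involves only the initial state. We can thus average it over the seed even though the trajectory depends on the seed.

### 4.3 Step 3: Partition Lemma

The usual random partitions at scale $D$ separate points at distance $y$ with probability $O((y/D)\ln n)$. We need a smaller logarithm, and obtain it by first contracting pairs that are close relative to the local density.

**Lemma 4.3.** *Let $\varrho$ be a pseudometric on the $n$ agents, with closed balls $B(j,\cdot)$, and let $D>0$. Using a seed whose law does not depend on $\varrho$, one can form a partition such that:*

1. *every part has diameter at most $13D$;*
2. *the part containing $j$ is determined by the seed and the restriction of $\varrho$ to $B(j,20D)$;*
3. *two agents at distance $y$ are separated with probability at most $\frac yD\ln\big(1+\frac{2ny}D\big)$.*

*Proof.* Let $n_j=|B(j,D)|$. Call $\{j,k\}$ *short* if $\varrho(j,k)\le D/(2\max\{n_j,n_k\})$. Give short pairs weight $0$ and other pairs weight $\varrho(j,k)$. Let $\varrho'\le\varrho$ be the shortest-path pseudometric for these weights. Below, "length" refers to $\varrho$. We claim that

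$$\varrho\le2\varrho'+D/2. \tag{6}$$

First consider a simple path of weight at most $D/2$. Take its longest initial segment of length at most $D$, and suppose this segment has $p$ vertices. Each of them has $n_j\ge p$. The segment together with the next edge, if there is one, has at most $p$ edges, each incident to one of these vertices. Its short edges thus have total length at most $D/2$, and its whole length is at most $D$. By maximality there is no next edge. So the short edges of the entire path have total length at most $D/2$.

Now take a simple path of weight $\Lambda$. Repeatedly remove the longest initial segment of weight at most $D/2$, together with the next edge, which cannot be short. Every removal that includes a next edge takes away weight more than $D/2$, so there are at most $2\Lambda/D+1$ segments. The short edges therefore have total length at most $\Lambda+D/2$. This proves (6).

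We apply the partition of [8] to $\varrho'$. The seed is a uniformly random order of the agents and an independent uniform $\xi\in[2D,3D]$. Assign $j$ to the first agent $i$ with $\varrho'(i,j)\le\xi$. Agents assigned to the same $i$ form a part.

Parts have $\varrho'$-diameter at most $6D$, so (6) gives property 1. The part of $j$ is determined by the walks from $j$ of weight at most $9D$. By (6), these stay in $B(j,19D)$, where all weights are determined by $B(j,20D)$. This gives property 2.

For property 3, let $y=\varrho(j,k)$ and $\bar n=\max\{n_j,n_k\}$. Short pairs are never separated, and the bound exceeds $1$ if $y>D$. So assume $D/(2\bar n)<y\le D$.

List the agents by increasing $\varrho'$-distance to $\{j,k\}$. If $j$ and $k$ are separated, then the first agent in the random order that is within $\xi$ of either is within $\xi$ of exactly one. For the $b$-th listed agent to play this role, $\xi$ must lie in an interval of length at most $y$, and the agent must precede the $b-1$ agents listed before it. This has probability at most $y/(Db)$. It cannot happen for $b\le\bar n$, since those agents are within $D$ of one of $j,k$, and hence within $2D$ of both. Summing over $b>\bar n$ gives

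$$\frac yD\ln\frac n{\bar n}\le\frac yD\ln\frac{2ny}D.\qquad ∎$$

## 5 Extensions

### 5.1 Bounds in Terms of the Total Reward

The quantities $W$ and $\tilde r$ are not comparable in general. For any bounded functions $u_j(s_j,a_j)$, put $f=r-\sum_ju_j$. Plan with $\sum_ju_j$ forever and with $f-\inf f$ for $c+1$ steps.

Up to a constant, this objective counts $r$ at times $0,\dots,c$ and $\sum_ju_j$ afterwards. Pairs in different groups have contact time at least $c+1$, so the objective splits over groups as in Lemma 4.1. The proof of (5), with $f$ as the only interaction term, bounds the loss by

$$\frac{\sup f-\inf f}{1-\gamma}\,\gamma^{c+1}.$$

The choice $u_j=0$ recovers (1). Choosing the better of this and $u_j=\bar r_j$ replaces $2\tilde r$ in (1) by $\min\{2\tilde r,W\}$.

### 5.2 Removing the Seed

Fix any distribution of initial states. By averaging, some value of the seed meets the bound of Theorem 3.2 or 3.3 in expectation over that distribution. Fixing this value gives a deterministic view policy, which is stationary in the case of Theorem 3.2.

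### 5.3 Size of the Planning Problems

Once all horizons expire, (4) is a sum of single-agent problems. Each live component can therefore plan by finite backward induction from the single-agent values. In our view policies, a live component lies inside the view of each of its members. Its size is bounded by the number of agents in one view, even when a communication group contains everyone.

## 6 Conclusion and Future Works

We determined the worst-case cost of limited visibility exactly for group decentralized policies, and up to absolute constants for view policies when $\gamma\ge1/2$. Three questions remain open. We do not know whether stationary view policies attain $\Phi$ in every regime, or what the best dependence on dimension is. Our proofs also use independent transitions, and we have not extended them to the generalized model of [2].

## A Long Horizon Example

In each communication group, the Amalgam Policy plays an optimal action for the MDP containing only that group. The Cutoff Policy does the same in a model where agents that enter different groups never interact again. The example below quantifies the "penalty jittering" observed in [1].

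**Proof of Proposition 3.6.** Let $p=\gamma^c/(1-\gamma)\le1$. Two agents lie on opposite sides of the origin of the real line. Each has a state $A$ at distance $c$ from the origin and a state $B$ at distance $c+1$.

- At $A$, an agent either moves to $B$ at cost $p/3$, or commits at no cost to walking to the origin *unmarked*.
- At $B$, it either returns to $A$ at no cost, or pays $p/12$ and commits to walking to the origin *marked*.

Agents walk at unit speed and then remain at the origin. When both are there, the pair pays $1$ per step unless both are marked. Thus $W=\tilde r=1$.

At $(B,B)$ the agents are in different groups. A lone agent strictly prefers returning to $A$, so both policies move to $(A,A)$.

At $(A,A)$, suppose one agent commits. The agents then stay in one group forever, so the two planning models agree. If the other agent visits $B$ exactly $k\le\infty$ times, the total cost is at least

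$$\frac p3\cdot\frac{1-\gamma^{2k}}{1-\gamma^2}+\gamma^{2k}p\ \ge\ p .$$

Sending both agents to $B$ and then marking both costs at most $5p/6$ in either model. Hence both policies move to $(B,B)$.

The policies therefore alternate forever. Their cost from $(A,A)$ is $2p/(3(1-\gamma^2))$, while the optimal cost is at most $p\le p/(3(1-\gamma^2))$. The loss is at least $p/(3(1-\gamma^2))\ge\gamma^c/(6(1-\gamma)^2)$. ∎

## B Proofs

### B.1 The Pair Horizon Policy

**Proof of Theorem 3.1.** *Locality.* A pair at distance greater than $v$ has $h_e=\tau(d_e)$ and is not live. Both the horizon and the liveness of a pair depend only on its distance. If $v=\mathcal V$, every live component lies in a communication group. If $v=\mathcal V/(n-1)$, every live component has diameter at most $\mathcal V$, so each member can find it within its own view. Lemma 4.1 gives both claims about the policy class.

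*Admissibility.* Note that $\eta_v\ge c(v)+1$ everywhere. Let $|y-y'|\le2$. We check that $\eta_v(y')\ge\eta_v(y)-1$.

- If $y,y'\le v$ or $y,y'>v$, this is immediate from the definition.
- If $y\le v<y'$, then $v-y<2$, so $\eta_v(y)=c(v)+2$.
- If $y'\le v<y$, then $y\le v+2$, so $\eta_v(y)\le c(v)+2$.

*Loss.* Both inequalities now follow from Lemma 4.2. ∎

### B.2 The Margin Policy

**Proof of Theorem 3.2.** *Locality.* If $e=\{j,k\}$ is live, then $2d_e<\max\{\mu_j,\mu_k\}$, because $\tau$ is nondecreasing. The difference between the scores of two anchors changes by at most $2d_e$ between $x_j$ and $x_k$. So $j$ and $k$ have the same unique best anchor. The same then holds for all members of a live component with more than one agent.

In case (i), the best score is at least $0$, so a best anchor is within $D$ of its agent. The live component of $j$ therefore lies within $2D$ of $j$. Anchors farther than $2D$ from an agent score below $-D$ and do not affect its capped margin. Thus $j$ can compute the margins of all agents within $2D$ from its view, which has radius $4D$.

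In case (ii), the best score is at least $-D$, so a best anchor is within $2D$. The live component of $j$ lies within $4D=\mathcal V$ of $j$, and each margin depends only on the seed and that agent's position.

In both cases, Lemma 4.1 shows that $\pi$ is a stationary view policy.

*Admissibility.* In one step a score changes by at most $2$, so a margin changes by at most $4$ and $h_e$ by at most $1$.

*Loss.* On $[0,D]$, the density of $\delta_i$ at $y$ equals $\lambda(\mathbb P(\delta_i>y)+1/N)$. Hence, for all real $y$ and $\varepsilon\ge0$,

$$\mathbb P(y\le\delta_i\le y+\varepsilon)\le\lambda\varepsilon\big(\mathbb P(\delta_i>y)+1/N\big).$$

Fix the initial state and an agent $j$. Let $M_i=\sup_{i'\ne i}\sigma_{i'j}$, which is independent of $\delta_i$. Only anchors within $2D$ can be best, and there are at most $N$ of them. Summing over these anchors, for $\varepsilon<D$,

$$\mathbb P(\mu_j\le\varepsilon)\le\sum_i\mathbb P(M_i\le\sigma_{ij}\le M_i+\varepsilon)\le\lambda\varepsilon\sum_i\Big(\mathbb P(\sigma_{ij}>M_i)+\frac1N\Big)\le2\lambda\varepsilon .$$

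For $\varepsilon\ge D$ the final bound exceeds $1$, so it still holds. By (2), $\mathbb P(h_e(0)\le t)\le4\lambda(\mathcal R+2t)$. Consequently,

$$\mathbb E\gamma^{h_e(0)}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(h_e(0)\le t)\le4\lambda L=\frac{16L\ln(N+1)}{\mathcal V}.$$

Also $\gamma^{h_e(0)}\le1$, and Lemma 4.2 gives the bound.

In an $m$-dimensional normed space, take as anchors a maximal subset of $\mathcal X$ with pairwise distances greater than $D$. Balls of radius $D/2$ around the anchors within $2D$ of a point are disjoint and lie in a ball of radius $5D/2$. Comparing volumes shows that there are at most $5^m$ such anchors. ∎

### B.3 The Countdown Policy

**Proof of Theorem 3.3.** *Locality.* In both regimes $(n-1)v_0=\mathcal V-\Delta$. A simple path has at most $n-1$ edges, so at time $0$,

$$d(x_j,x_k)\le\varrho(j,k)+\mathcal V-\Delta. \tag{7}$$

Agent $j$ therefore sees all of the $\varrho$-ball $B(j,\Delta)=B(j,40D)$. Shortest paths between points of $B(j,20D)$ stay in that ball. So $j$ can identify $B(j,20D)$, compute $\varrho$ on it, and find its team by Lemma 4.3.

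By (7), teammates start within $\mathcal V-\Delta+13D\le\mathcal V-\Delta/2$ of one another. They remain mutually visible at all times $t\le\Delta/4$.

At later times every horizon is at most $T_0$. If $T_0=0$, no pair is live. If $T_0=c_n+1$, a live pair has distance at most $\mathcal R+2c_n\le\mathcal V/(n-1)$ by (2), so live components have diameter at most $\mathcal V$.

Live pairs are always teammates. Each agent can thus find its live component at every time from its view, its team list and the clock. Lemma 4.1 shows that $\pi$ is a view policy.

*Loss.* The schedule is admissible. By Lemma 4.2, the loss is at most $WH$, and it suffices to bound, for each pair $e$,

$$\gamma^T+p_e\gamma^{\tau(d_e)},$$

where $p_e$ is the probability that $e$ is separated and $d_e$ is its initial distance. Since $\gamma^y\le H/y$ for $y>0$,

$$\gamma^T\le4\gamma^{T_0}H/\Delta. \tag{8}$$

Suppose first that $\mathcal V\ge(n-1)L$. Then (8) gives $\gamma^T\le4\gamma^{c_n+1}/(n-1)$. Put $u=(d_e-v_0)_+/H$. Lemma 4.3 gives

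$$p_e\le\frac{40u}{n-1}\ln(1+160u).$$

This vanishes if $u=0$. If $u>0$, then $\tau(d_e)\ge(d_e-\mathcal R)/2\ge c_n+(u-1)H/2$. By (3) and $\gamma\ge1/2$, it follows that $\gamma^{\tau(d_e)}\le4\gamma^{c_n+1}\exp(-u/2)$. The function $u\ln(1+160u)\exp(-u/2)$ is bounded, so both terms are $O(\gamma^{c_n+1}/n)$.

Now suppose that $x=\mathcal V/L<n-1$. Then (8) gives $\gamma^T\le4/x$, and $\ln(1+n/x)\ge\ln2$. Put $u=d_e/L$. Lemma 4.3 and Bernoulli's inequality give

$$p_e\le\frac{40u}x\ln\Big(1+\frac{80un}x\Big)\le\frac{40u(1+80u)}x\ln\Big(1+\frac nx\Big).$$

By (3), $\tau(d_e)\ge(u-1)_+H/2$, so $\gamma^{\tau(d_e)}\le\exp(-(u-1)_+/2)$. Both terms are therefore $O(x^{-1}\ln(1+n/x))$. ∎

### B.4 Lower Bounds

In these constructions, clocks and recorded choices are stored in finite internal states. Actions have no effect except where described.

**Proof of Theorem 3.4.** If $y>\mathcal V$, put $t_0=0$ and $y^*=y$. Otherwise put

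$$t_0=\lfloor(\mathcal V-y)/2\rfloor+1,\qquad y^*=\min\{y+2t_0,\ \mathcal R+2c+2\}.$$

In both cases $y^*>\mathcal V$ and $t_0+\tau(y^*)=\eta_{\mathcal V}(y)$.

The agents start at distance $y$ and move deterministically to distance $y^*$ in $t_0$ steps. At time $t_0$, the state of agent 2 contains a fresh uniform secret in $\mathbb Z_q$. It is drawn by the last transition if $t_0>0$, and as part of the initial state if $t_0=0$. The action of agent 1 at time $t_0$ is recorded as a guess.

The agents then approach to distance $\mathcal R$ in $\tau(y^*)$ steps and stop. From then on the pair reward is $1/2$ per step if the guess is correct and $-1/2$ otherwise. All other rewards are zero.

A centralized policy always guesses correctly. At time $t_0$ the agents are in different groups, so a group decentralized guess is independent of the secret and is wrong with probability $1-1/q$. This gives the stated loss on average over the initial state, and hence at some initial state. ∎

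**Proof of Theorem 3.5.** We embed a labeling problem in the model and then choose two graphs.

*The embedding.* Let $G$ be a connected graph with at most $n$ vertices and maximum degree at most $3$. Each vertex has a random *type* from a finite set and chooses a *label* in $\mathbb Z_q$. Each edge carries a constraint on the types and labels of its ends. Assume that every constraint can be violated, and that for every realization of the types some labeling satisfies all constraints.

Fix an integer $t\ge1$. Let $\mathcal X$ be $G$ with each edge replaced by a segment of length $\ell=\mathcal R+2t$, with the path metric. One agent starts at each vertex, with its type in its state. Any remaining agents have a single state and no rewards.

An agent's action at time $0$ is recorded as its label. Its first transition chooses an incident edge uniformly at random, and the agent moves along that edge at unit speed until time $t$, when it stops. Two agents stopped on the same edge are within distance $\mathcal R$. They receive pair reward $-1$ per step if the constraint of that edge is violated. All other rewards vanish.

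Here $W$ is the number of edges, and $V^*=0$ at every possible initial state. Each edge is chosen by both of its ends with probability at least $1/9$, independently of types and labels. Therefore every view policy satisfies

$$\frac{1-\gamma}W\,\mathbb E\big[V^*(s)-V^\pi(s)\big]\ge\frac{\gamma^t}9\,\mathbb E[\text{fraction of violated edges}]. \tag{9}$$

Each label depends only on the seed and the types within $\kappa=\lfloor\mathcal V/\ell\rfloor$ hops.

*A path.* Take vertices $0,\dots,k$ with $k\le n-1$ and $k\ell>\mathcal V$, and let $q=2$. Vertex $k$ has a uniform bit $\theta$ as its type, and the other types are trivial. The constraints are $a_0=a_1,\ \dots,\ a_{k-2}=a_{k-1}$ and $a_{k-1}=\theta$.

Agent $0$ cannot see $\theta$. With probability $1/2$ we have $a_0\ne\theta$, and then some edge is violated. The right side of (9) is thus at least $\gamma^t/(18k)$.

If $\mathcal V\ge(n-1)L$, take $k=n-1$ and $t=c_n+1$. Then $\ell>\mathcal V/(n-1)$, and the bound is at least $\Phi/18$.

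From now on let $x=\mathcal V/L<n-1$ and $t=\lceil\gamma H\rceil\le H$. Then $\ell\ge L$ and $\gamma^t\ge1/4$. Taking $k=\lfloor x\rfloor+1$ gives the bound $\frac1{144}\min\{1,1/x\}$ on the real line. This is at least $10^{-4}\Phi$ if $x\le1$ or $n<104x$.

*A graph of high girth.* It remains to treat $x>1$ and $n\ge104x$. Set

$$g=\Big\lfloor\log_2\frac n{13x}\Big\rfloor\ge3,\qquad b=\Big\lceil\frac{10x}g\Big\rceil .$$

Then $3b\le13x$, and $1+n/x\le27\cdot2^g\le\exp(2g)$.

By the theorem of Erdős and Sachs [12], there is a connected $3$-regular graph of girth at least $g$ on $\nu\le2^{g+1}$ vertices. Form $G$ by replacing each of its edges with a path of $b$ edges. Then $G$ has $3\nu b/2\le n$ edges and $3\nu b/2-\nu/2$ vertices. Since $\kappa\le x$, its girth is at least $gb\ge10x\ge4\kappa+6$.

Let $q=n^2$, and draw independent uniform $z_j\in\mathbb Z_q$ for the vertices. The type of $j$ lists the differences $z_k-z_j$ over its neighbors $k$. Edge $\{j,k\}$ requires $a_k-a_j=z_k-z_j$. The labeling $a=z$ satisfies every constraint.

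Call $j,k$ *far* if they are more than $2\kappa+2$ hops apart. For such a pair, the balls of $\kappa+1$ hops around $j$ and $k$ are disjoint. Adding a constant to $z$ on the first ball preserves the law of $z$, both agents' views, and $z_k$, while it shifts $z_j$. Hence, for every value of the seed,

$$\mathbb P(a_j-z_j=a_k-z_k)=1/q .$$

By a union bound, with probability at least $1/2$ no far pair satisfies this equality.

On that event the satisfied edges form a forest. Indeed, $a_j-z_j$ is constant along satisfied edges. Every cycle contains a path of $2\kappa+3$ edges, and the ends of this path are far, since otherwise $G$ would have a cycle of length at most $4\kappa+5$.

A forest has fewer edges than vertices, so on this event at least $\nu/2$ edges are violated. This is a fraction $1/(3b)$ of all edges. By (9),

$$\mathfrak G_{\rm view}\ge\frac1{216\,b}\ge\frac1{432}\min\Big\{1,\frac g{10x}\Big\}\ge\frac1{8640}\min\Big\{1,\frac{\ln(1+n/x)}x\Big\}\ge10^{-4}\Phi.\qquad ∎$$
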